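# A sharp growth threshold for feasible interior-point methods on sparse sufficient WLCPs with bounded data

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine which sparsity patterns, measured by the growth of their graphs, allow the factor $\sqrt n$ to be removed from the iteration bound for sufficient weighted linear complementarity problems (WLCPs). The starting point is $x^0=s^0=e$, the matrix entries and the handicap are bounded, and the weights lie between a positive constant and 1. Suppose that balls of radius $r$ in the graph of the matrix have at most $V(r)$ vertices. If $\sum_r V(r)^{-1/2}=\infty$, a predictor-corrector method needs only $O(1)+\log_2\log_2(n/\varepsilon)$ iterations. If the series converges and $V$ is regular, there are problems with growth $O(V)$ that require $\Omega(\sqrt n)$ steps. This lower bound holds for every feasible method that keeps the products $x^ks^k$ and $x^{k+1}s^k$ bounded. For symmetric positive semidefinite matrices the deciding series is $\sum_r V(r)^{-1/3}$ and the lower bound is $\Omega(n^{1/3})$. On grids, the last easy dimension is therefore two in general and three in the symmetric case.

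**Keywords:** predictor-corrector interior-point method; sufficient weighted linear complementarity problem; sparse matrix; volume growth; lower bound

**Mathematics Subject Classification:** 90C33, 90C51

## 1. Introduction

Potra [1] introduced the weighted linear complementarity problem (WLCP) as a model for equilibrium problems and later extended it to sufficient matrices [2]. By a theorem of Väliaho [3], these are the $P_*(\kappa)$-matrices of Kojima et al. [4]. Chi, Wang and Lesaja [5] gave a kernel-based interior-point method (IPM) for this class. Recently, Gao, Wei, Zhang and Chi [6] proposed a predictor-corrector (PC) IPM based on the kernel $(t-t^{-1})^2/2$, with a stated iteration bound proportional to $\sqrt n$. Their experiments, which all start from $x^0=s^0=e$, show no such growth. For the pentadiagonal matrix of their Problem 3, one series of iteration counts rises only from 21 to 23 as $n$ goes from 50 to 1500. This raises the question of which sparsity patterns make the factor $\sqrt n$ unnecessary when the entries are bounded.

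The known upper bounds do not answer it. The classical count for halving the duality gap is $O((1+\kappa)\sqrt n)$ [4]. Ma, Végh and Vladu [7] improved this to $O(\min\{(1+\kappa)\sqrt n,\ n^{9/8}\sqrt{1+\kappa}\})$, and Vladu [8] obtained $\tilde O(n^{1/3})$ for symmetric M-matrices. Dong, Lee and Ye [9] used small treewidth to reduce the arithmetic cost of linear programming, and observed that some instances needing many iterations have bounded treewidth. Decay estimates for band inverses [10] and for graph-structured programs [11] are independent of $n$, but they assume uniform conditioning. In our setting, that is the property to be proved.

As for lower bounds, Todd and Ye [12] showed that long-step methods may need $\Omega(n^{1/3})$ iterations to reduce the gap by a constant factor. Deza, Nematollahi and Terlaky [13] obtained $\Omega(\sqrt{n/\log^3n})$ from redundant Klee–Minty cubes. Allamigeon et al. [14] obtained an exponential bound using very large coefficients. These results do not require bounded degree together with bounded entries at the start $(e,e)$.

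We show that the answer is decided by one series attached to the graph of the matrix. Theorem 1 gives the upper bound when it diverges. Theorem 2 and Corollary 2 give the lower bound when it converges. For a $d$-dimensional grid the outcome is as follows.

| Matrix class | $O(1)+\log_2\log_2(n/\varepsilon)$ iterations suffice | Steps needed in the worst case |
|---|---|---|
| $P_*(\kappa)$ | $d\le2$ | $\Omega(\min\{n,\sqrt{(1+\kappa)n}\})$ for $d\ge3$ |
| Symmetric positive semidefinite | $d\le3$ | $\Omega(n^{1/3})$ for $d\ge4$ |

The $O(1)$ term depends on $\kappa$, on the bound for the entries and on the smallest weight. The lower bounds use $\omega=e/2$ and entries bounded in terms of $d$. They apply to the feasible methods of Definition 1. To our knowledge, no threshold of this kind was known.

Several tools are borrowed. Localization by exponential weights is due to Combes and Thomas [15], and adapting the metric to the problem follows Agmon [16]. The multiscale tree in Section 5 comes from branched transport, where the corresponding critical exponent was found by Xia [17]; see also Aldous [18]. The graphs in Corollary 2 follow Laakso [19].

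Section 2 fixes the setting, Section 3 describes the algorithm, and Section 4 proves the upper bound. Section 5 constructs the worst-case problems, and Section 6 concludes.

We write $e$ for the all-ones vector, $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the maximum norm. Products, quotients and powers of vectors are componentwise. In a graph, $B(i,r)$ is the set of vertices within $r$ edges of $i$. In a rooted tree, $p(i)$ is the parent of $i$, and $T_i$ consists of $i$ and its descendants.

## 2. Preliminaries

The WLCP asks for $x,s\in\mathbb R^n$ with
$$s=Mx+q,\qquad xs=\omega,\qquad x,s\ge0. \tag{2.1}$$
A nonnegative pair with $s=Mx+q$ is *feasible*, and it is *strictly feasible* if it is positive. We assume that the starting point is $(e,e)$, so the linear equation reads
$$s-e=M(x-e). \tag{2.2}$$
Dividing $x$ by $x^0$ and $s$ by $s^0$ brings any strictly feasible start to this form, and preserves sufficiency and sparsity. All assumptions below refer to the scaled problem.

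Put $K=1+4\kappa$ and $\phi(a)=a+4\kappa\max\{a,0\}$. Then $M$ is a $P_*(\kappa)$-matrix exactly when
$$\sum_i\phi\big(y_i(My)_i\big)\ge0\quad\text{for all }y\in\mathbb R^n. \tag{2.3}$$
For $\kappa=0$, such a matrix is called monotone. We treat two cases together:

- **Case $\nu=2$:** $M$ is a $P_*(\kappa)$-matrix.
- **Case $\nu=3$:** $M$ is symmetric positive semidefinite, and $\kappa=0$.

Let $G$ be a connected graph on $\{1,\dots,n\}$ with edge set $E$. We say that $M$ is *supported on $G$* if $M_{ij}=0$ for all distinct nonadjacent $i,j$. A *growth bound* for $G$ is a nondecreasing function $V$ with $|B(i,r)|\le V(r)$ for all $i$ and all integers $r\ge0$. Bandwidth $b$ allows $V(r)=2br+1$, and the grid $\{1,\dots,k\}^d$ allows $V(r)=(2r+1)^d$.

Every step from a strictly feasible pair to a feasible pair solves, for some $g$, the Newton system
$$\Delta_s=M\Delta_x,\qquad u+w=g,\qquad\text{where } u=\Delta_x/x,\quad w=\Delta_s/s. \tag{2.4}$$
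The step length is absorbed into $g$. The new point $(x^+,s^+)=(x+\Delta_x,s+\Delta_s)$ satisfies
$$x^+s^+=xs(e+g+uw),\qquad x^+s+xs^+=xs(2e+g). \tag{2.5}$$

**Definition 1.** Let $\Gamma\ge1$. A *$\Gamma$-bounded run* is a finite sequence of feasible pairs $(x^k,s^k)$, starting at $(e,e)$, with $x^ks^k\le\Gamma e$ and $x^{k+1}s^k\le\Gamma e$ throughout.

By (2.5), a run with $xs\le\Gamma_0e$ at every point and $g\le\Gamma_0e$ at every step is $\Gamma_0(2+\Gamma_0)$-bounded. The definition covers the following methods.

1. The steps of [6], with any update parameters, as long as $e/2\le v\le3e/2$ for the scaled vector $v$ of Section 3. Their proximity condition implies this inequality.
2. Damped Newton steps towards arbitrary targets $0\le\bar\omega\le e$ with $xs\ge\zeta\bar\omega$, for a fixed $\zeta\in(0,1]$. Here $g=\lambda(\bar\omega/(xs)-e)\le e/\zeta$, where $\lambda\in[0,1]$. Since $x^+s^+\le xs(e+g/2)^2$, a product can increase only if $g_i>0$. It is then at most $\bar\omega_i^2/(x_is_i)\le1/\zeta$.
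3. Any feasible polygonal path from $(e,e)$ along which $xs\le\Gamma e/4$, however it is computed. This follows by evaluating $xs$ at the midpoints of the segments.

## 3. The predictor and corrector step

Let $\gamma e\le\omega\le e$ with $\gamma>0$. For $t\in[0,1]$ define
$$\omega(t)=te+(1-t)\omega,\qquad v=\sqrt{xs/\omega(t)},\qquad \delta=\|v^2-e\|_\infty .$$
The corrector of [6] is $vu+vw=(v^{-3}-v)/2$, which is (2.4) with $g=(v^{-4}-e)/2$. We keep it unchanged.

As printed, the algorithm in [6] updates its target only by scalar factors. To reach a general $\omega$, we aim the predictor at the next point of the path $\omega(t)$. When $\omega$ is a multiple of $e$, this is a multiple of the predictor direction of [6]. None of the estimates of [6] is used below.

> **Algorithm 1.** PC IPM for the sufficient WLCP
>
> **Input:** an accuracy $\varepsilon\in(0,1/2]$ and an update parameter $\vartheta\in(0,1)$.
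>
> Set $(x,s):=(e,e)$ and $t:=1$.
>
> **while** $\|xs-\omega\|>\varepsilon$ **do**
>
> 1. *Corrector step:* take the full step (2.4) with $g=(v^{-4}-e)/2$.
> 2. *Predictor step:* put $t_p:=\max\{0,t-\vartheta\}$ and take the full step (2.4) with $g=\omega(t_p)/\omega(t)-e$.
> 3. Set $t:=t_p$.
>
> **end**

## 4. Analysis of the PC IPM

In this section $M$ belongs to case $\nu$, is supported on $G$, and satisfies $|M_{ij}|\le L$ with $L\ge1$. The graph has growth bound $V$, so its degrees are at most $D:=V(1)$. We assume that
$$S(R):=\sum_{r=0}^{R-1}V(r)^{-1/\nu}\to\infty\quad\text{as }R\to\infty. \tag{4.1}$$

### 4.1. Boundedness of the iterates

We first localize inequality (2.3).

**Lemma 1.** *Let $\eta>0$ satisfy $|\log\eta_i-\log\eta_j|\le\ell_{ij}\le1/2$ for every edge $ij$. Then, for all $y$,*
$$\sum_i\eta_i\phi\big(y_i(My)_i\big)\ge-2KL\sum_{ij\in E}\ell_{ij}^{\,\nu-1}\min\{\eta_i,\eta_j\}\,|y_iy_j|.$$

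*Proof.* With $h=\sqrt\eta$ we have
$$(hy)_i\big(M(hy)\big)_i=\eta_iy_i(My)_i+\sum_jM_{ij}y_iy_jh_i(h_j-h_i).$$
Apply (2.3) to $hy$.

For $\nu=2$, use that $\phi$ is positively homogeneous and $K$-Lipschitz. The two error terms belonging to an edge $ij$ contribute at most
$$KL|y_iy_j|(h_i+h_j)|h_i-h_j|=KL|y_iy_j|\,|\eta_i-\eta_j|.$$
For $\nu=3$, the function $\phi$ is the identity, and by symmetry the two terms add up to $-M_{ij}y_iy_j(h_i-h_j)^2$.

Finally, $|\eta_i-\eta_j|\le\ell_{ij}\max\{\eta_i,\eta_j\}$ and $(h_i-h_j)^2\le\ell_{ij}^2\max\{\eta_i,\eta_j\}$, while $\max\{\eta_i,\eta_j\}\le2\min\{\eta_i,\eta_j\}$. □

Now fix a feasible pair with $xs\le2e$ and a vertex $o$. Put $z=x+s+e$, and give each edge the length
$$\ell_{ij}=\big(4KLD\min\{z_i,z_j\}\big)^{-1/(\nu-1)}\le\tfrac12. \tag{4.2}$$
Let $\Phi_i$ be the distance from $o$ to $i$ for these lengths, and let $\eta_i=\exp(-\Phi_i)$.

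**Lemma 2.** *These weights satisfy $\sum_i\eta_iz_i\le8K\sum_i\eta_i$.*

*Proof.* Let $y=x-e$, so that $|y_i|\le z_i$. By (2.2),
$$y_i(My)_i=(x_i-1)(s_i-1)=x_is_i+2-z_i\le4-z_i.$$
Hence $\phi(y_i(My)_i)\le4K-z_i$. Lemma 1 and (4.2) give
$$\sum_i\eta_i(z_i-4K)\le\frac1{2D}\sum_{ij\in E}\min\{\eta_i,\eta_j\}\max\{z_i,z_j\}\le\frac1{2D}\sum_{ij\in E}(\eta_iz_i+\eta_jz_j)\le\frac12\sum_i\eta_iz_i .$$
Rearranging proves the claim. □

It remains to bound $\sum_i\eta_i$. The difficulty is that edges are short where $z$ is large. We use the following inequality.

**Lemma 3.** *If $0\le a_k\le k^{-1/\nu}$ and $0\le\rho_k\le1$ for $k=1,2,\dots$, then for every $\lambda>0$,*
$$\sum_k\rho_ka_k\le\lambda^{-1}\sum_k\rho_k^{1+1/\nu}+5\lambda^{\nu-1}.$$

*Proof.* Terms with $\lambda a_k\le\rho_k^{1/\nu}$ are covered by the first sum on the right. For every other term, $\rho_k\le\min\{1,\lambda^\nu/k\}$. These terms therefore add up to at most
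$$\int_0^\infty\min\{\xi^{-1/\nu},\lambda^\nu\xi^{-1-1/\nu}\}\,d\xi=\frac{\nu^2}{\nu-1}\lambda^{\nu-1}\le5\lambda^{\nu-1}.\qquad\square$$

**Lemma 4.** *Choose $R$ with $S(R)\ge112K(LD)^{1/\nu}$, and let $Z=16KV(R)$. Every feasible pair with $xs\le2e$ satisfies $x+s\le Ze$.*

*Proof.* Take a shortest-path tree for the lengths (4.2), rooted at $o$. For $j\in T_i$, let $r_{ij}$ be the number of tree edges between $i$ and $j$. Put $\tau=(LD)^{1/\nu}$.

Fix $i\ne o$, and list $T_i$ in order of nondecreasing $r_{ij}$. If $j$ is the $k$th vertex in this list, then the first $k$ vertices lie in $B(i,r_{ij})$, so $V(r_{ij})\ge k$. Lemma 3 therefore applies with
$$a=V(r_{ij})^{-1/\nu},\qquad \rho=\eta_j/\eta_i\le1,\qquad \lambda=(\tau z_i)^{1/(\nu-1)}.$$
Let $\ell_i=\Phi_i-\Phi_{p(i)}$ be the length of the edge from $i$ to its parent. By (4.2),
$$\lambda^{-1}\le(4KLD/\tau)^{1/(\nu-1)}\ell_i\le4K\tau\ell_i.$$
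Multiplying the inequality of Lemma 3 by $\eta_i$, we obtain
$$\sum_{j\in T_i}\eta_jV(r_{ij})^{-1/\nu}\le4K\tau\sum_{j\in T_i}\eta_j\,\ell_i\exp\Big(\frac{\Phi_i-\Phi_j}{\nu}\Big)+5\tau\eta_iz_i. \tag{4.3}$$

For fixed $j$, the intervals $[\Phi_{p(i)},\Phi_i]$ with $i\neq o$ and $j\in T_i$ tile $[0,\Phi_j]$. Each has length at most $1/2$. Thus
$$\sum_{i\ne o:\ j\in T_i}\ell_i\exp\Big(\frac{\Phi_i-\Phi_j}{\nu}\Big)\le\exp\Big(\frac1{2\nu}\Big)\int_0^{\Phi_j}\exp\Big(\frac{\xi-\Phi_j}{\nu}\Big)d\xi\le\nu\exp\Big(\frac1{2\nu}\Big)<4.$$
Summing (4.3) over $i\ne o$ and using Lemma 2 gives
$$\sum_j\eta_jS(r_{oj})\le(16K\tau+40K\tau)\sum_j\eta_j\le\tfrac12S(R)\sum_j\eta_j.$$
So the vertices with $r_{oj}\ge R$ carry at most half of $\sum_j\eta_j$. The other vertices lie in $B(o,R)$ and have $\eta_j\le1$. Hence $\sum_j\eta_j\le2V(R)$.

Since $\eta_o=1$, Lemma 2 now yields $z_o\le16KV(R)$. The vertex $o$ was arbitrary. □

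### 4.2. Strict feasibility and convergence

Put $\mu=\gamma/(8KLDZ^2)$, and let $W$ be an upper bound for $\max_o\sum_i\exp(-\mu\operatorname{dist}(o,i))$, where dist counts edges.

We can choose $W$ depending only on $V$ and $\mu$. Indeed, some $r_0\ge1$ satisfies $V(r_0)\le\exp(\mu r_0/2)$, since otherwise the series in (4.1) would converge. As $|B(o,kr_0)|\le V(r_0)^k$, we may take
$$W=\sum_{k\ge0}V(r_0)^{k+1}\exp(-\mu kr_0)<\infty .$$
Define $A=\sqrt{8KW/\gamma}\ge1$. This number depends only on $V$, $L$, $\kappa$ and $\gamma$.

**Lemma 5.** *Let $(x,s)$ be feasible with $\gamma e/2\le xs\le2e$. Then (2.4) has a unique solution, and $\|u\|_\infty,\|w\|_\infty\le A\|g\|_\infty$.*

*Proof.* Consider any solution and put $y=\Delta_x$. By Lemma 4, $|y_i|\le Z|u_i|$. Also $y_i(My)_i=\frac12x_is_i(g_i^2-u_i^2-w_i^2)$, so
$$\phi\big(y_i(My)_i\big)\le Kg_i^2-\tfrac\gamma4(u_i^2+w_i^2).$$
Fix $o$, and apply Lemma 1 with $\eta_i=\exp(-\mu\operatorname{dist}(o,i))$ and $\ell_{ij}=\mu$. Using $\mu^{\nu-1}\le\mu$ and $2|u_iu_j|\le u_i^2+u_j^2$, we get
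$$\frac\gamma4\sum_i\eta_i(u_i^2+w_i^2)\le KW\|g\|_\infty^2+KLDZ^2\mu\sum_i\eta_iu_i^2 .$$
The coefficient of the last sum is $\gamma/8$. Hence $u_o^2+w_o^2\le A^2\|g\|_\infty^2$. Taking $g=0$ shows that the square system (2.4) is nonsingular. □

**Lemma 6.** *Let $\vartheta=\gamma/(6A^2)$. Suppose that an iteration starts at a strictly feasible pair with $\delta\le1/(12A^2)$. Then both steps are strictly feasible. The proximity is at most $3A^2\delta^2$ after the corrector, and at most $1/(12A^2)$ after the predictor and the update of $t$.*

*Proof.* We have $\frac{11}{12}\le v_i^2\le\frac{13}{12}$, so Lemma 5 applies. In the corrector,
$$|g_i|=|1-v_i^2|\,\frac{1+v_i^2}{2v_i^4}\le1.2\,\delta .$$
Thus $|u_i|,|w_i|\le1.2A\delta<1$, and the step is strictly feasible. By (2.5), the new scaled vector satisfies
$$v_+^2-e=\frac{(v^2-e)^2}{2v^2}+v^2uw .$$
Therefore $\|v_+^2-e\|_\infty\le\delta^2+2A^2\delta^2\le3A^2\delta^2\le1/(48A^2)$, and Lemma 5 applies again.

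In the predictor, $\|g\|_\infty\le\vartheta/\gamma=1/(6A^2)$. Hence $|u_i|,|w_i|\le1/(6A)$, and this step is strictly feasible too. By (2.5), the scaled vector at $t_p$ satisfies
$$v_p^2=v_+^2+\frac{v_+^2\,uw}{e+g}.$$
Consequently,
$$\|v_p^2-e\|_\infty\le\frac1{48A^2}+\frac{13}{12}\cdot\frac65\cdot\frac1{36A^2}\le\frac1{12A^2}.\qquad\square$$

### 4.3. Complexity bound

**Theorem 1.** *Let $M$ belong to case $\nu$, have entries bounded by $L\geq1$ in absolute value, and be supported on a graph with growth bound $V$. Suppose that $\sum_rV(r)^{-1/\nu}=\infty$, $q=e-Me$ and $\gamma e\le\omega\le e$ with $\gamma>0$. Then Algorithm 1 with $\vartheta=\gamma/(6A^2)$ is well defined and stops after at most*
$$\lceil6A^2/\gamma\rceil+\lceil\log_2\log_2(n/\varepsilon)\rceil$$
*iterations, where $A$ depends only on $V$, $L$, $\kappa$ and $\gamma$. Its points form a 6-bounded run.*

*Proof.* Initially $\delta=0$, so Lemma 6 applies to every iteration. After $\lceil1/\vartheta\rceil$ iterations we have $t=0$ and $3A^2\delta\le1/4$.

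From then on the predictor vanishes, and each corrector replaces $3A^2\delta$ by at most its square. After $k$ further iterations, $\|xs-\omega\|\le\sqrt n\,\delta\le\sqrt n\,4^{-2^k}$, which gives the bound. Finally, $xs\le2e$ and $g\le e$ throughout, so the run is 6-bounded by (2.5). □

The theorem covers every fixed bandwidth. In particular, it covers Problem 3 of [6], reading the $(2,3)$ entry there as $-2$. That matrix is Toeplitz with the nonnegative symbol $(1-2\cos\xi)^2$, so it is positive semidefinite.

## 5. Worst-case problems

We now show that (4.1) cannot be dropped. The construction rests on the identity $(x_i-1)(s_i-1)=x_is_i+1-x_i-s_i$. Each vertex can make this quantity positive by a constant, and monotonicity lets such surpluses pay for large coordinates elsewhere. With bounded entries, an amount $f$ can be carried across an edge at a cost of order $f^{1-1/\nu}$. We collect a surplus of order $n$ at one vertex, and use it to push a front along a path.

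### 5.1. Construction of the problems

Let $H$ be a connected graph with $N$ vertices, degrees at most $D$, and a distinguished vertex $o$. Define
$$U(r)=\min_i|B(i,r)|,\qquad \Sigma=\sum_{r=0}^{\operatorname{diam}H}U(r)^{-1/\nu}\ge1,\qquad\alpha=1-\frac1\nu,$$
where balls are taken in $H$.

**Lemma 7.** *The graph $H$ has a spanning tree rooted at $o$ whose subtree sizes $N_i=|T_i|$ satisfy $\sum_{i\ne o}N_i^\alpha\le8\Sigma N$.*

*Proof.* For $k\ge0$, let $\mathcal N_k\ni o$ be a maximal set of vertices with pairwise distances at least $2^k$. Then $\mathcal N_0$ contains all vertices, and $\mathcal N_k=\{o\}$ once $2^k>\operatorname{diam}H$.

Put unit mass on each vertex. For $k=0,1,\dots$ with $2^k\le\operatorname{diam}H$, move the mass at each point of $\mathcal N_k$ along a shortest path to a nearest point of $\mathcal N_{k+1}$. Each such path has fewer than $2^{k+1}$ edges. Charge $f^\alpha$ for moving mass $f$ across one edge. By Hölder's inequality, round $k$ costs at most $2^{k+1}|\mathcal N_k|^{1/\nu}N^\alpha$.

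Rounds 0 and 1 together cost at most $6N$. For $k\ge2$ and $r<2^{k-1}$, the balls of radius $r$ around the points of $\mathcal N_k$ are disjoint, so $|\mathcal N_k|\le N/U(r)$. Averaging over $r$ shows that round $k$ costs at most
$$8N\sum_{2^{k-2}\le r<2^{k-1}}U(r)^{-1/\nu}.$$
Since $U(0)=1$, the total cost is at most $8\Sigma N$.

Adding all the moves gives a nonnegative flow $f$ on the arcs of $H$, with net outflow 1 at each $i\ne o$. By subadditivity, $\sum_af_a^\alpha\le8\Sigma N$. This cost is concave and nondecreasing, so some extreme point of the polyhedron of such flows costs no more.

The support of an extreme point is a forest. Every component contains $o$, because all other vertices have positive net outflow. The support is therefore a spanning tree, and the arc from $i$ to $p(i)$ carries $N_i$. □

Let $m\ge1$ be an integer with
$$12m^{\nu-1}\le Y:=\tfrac1{50}\min\{N,(KN)^\alpha\}. \tag{5.1}$$
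In particular $N\ge600$. Attach to $o$ a path with new vertices $1,\dots,m$, called the *tail*, and write $x_0=x_o$. For $1\le j\le m$, the equations of the tail will be
$$s_j=1+x_j-x_{j-1}\quad(\nu=2),\qquad s_j=1+2x_j-x_{j-1}-x_{j+1}\quad(\nu=3), \tag{5.2}$$
with the convention $x_{m+1}=x_m$. They imply
$$x_{j-1}-x_j=1-s_j\quad(\nu=2),\qquad x_{j-1}-x_j=\sum_{k=j}^m(1-s_k)\quad(\nu=3). \tag{5.3}$$
In both cases, $s\ge0$ gives
$$x_j\ge x_0-m^{\nu-1}\qquad(1\le j\le m). \tag{5.4}$$

**Lemma 8.** *There is a matrix $M$ of case $\nu$, supported on $H$ and the tail, with the following properties.*

1. *Its entries are at most $(D+1)(1000\Sigma)^\nu$ in absolute value.*
2. *The tail rows of (2.2) are (5.2).*
3. *For $\omega=e/2$, the WLCP has a solution $(x^*,s^*)$ with $x_o^*=1+Y$.*
4. *If $\nu=2$, the rows of $H$ involve only variables of $H$ and form a monotone matrix.*

*Proof.* We choose the solution first and then fit the matrix to it. Let
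$$\psi(a)=a\Big(\frac1{2(1+a)}-1\Big).$$
Then $\psi(-1/4)=1/12$, and $-a<\psi(a)<0$ for $a>0$. Write $y=x^*-e$. If $y_i>-1$ and $y_i\ne0$, the equation $x_i^*s_i^*=1/2$ is equivalent to
$$y_i(My)_i=\psi(y_i). \tag{5.5}$$

*Step 1: the values on $H$.* Take the tree of Lemma 7, and put $\theta=1/(1000\Sigma)$ and $y_o=Y$. For $i\ne o$, let $\beta_i=\theta N_i^\alpha$. Set $y_i=\beta_i$ if $\beta_i\ge1/4$, and $y_i=-1/4$ otherwise.

The numbers $\sigma_i=\psi(y_i)-\beta_i$ satisfy $\frac1{12}-3\beta_i\le\sigma_i\le\frac1{12}$. Hence
$$\sum_{i\ne o}\sigma_i\ge\frac{N-1}{12}-\frac{3N}{125}\ge\frac N{20}.$$
Among all subtrees containing $o$, choose $T'$ to maximize $F=\sum_{i\in T'\setminus\{o\}}\sigma_i$. Then $N/20\le F\le N/12$.

For $i\in T'\setminus\{o\}$, put $f_i=\sum_{j\in T_i\cap T'}\sigma_j$. Deleting $T_i$ from $T'$ cannot increase $F$, so $0\le f_i\le N_i/12$. Vertices of $H$ outside $T'$ receive zero rows and columns, and we reset their values to $x_i^*=1/2$ and $s_i^*=1$.

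*Step 2: the matrix on $T'$.* For each $i\in T'\setminus\{o\}$, place the following block on the indices $(i,p(i))$:
$$\begin{pmatrix}\beta_i&f_i\\-f_i&0\end{pmatrix}\quad(\nu=2),\qquad
\frac1{\beta_i}\begin{pmatrix}(f_i+\beta_i)^2&-f_i(f_i+\beta_i)\\-f_i(f_i+\beta_i)&f_i^2\end{pmatrix}\quad(\nu=3).$$
The first block is monotone, and the second is symmetric positive semidefinite. Both have row sums $f_i+\beta_i$ and $-f_i$.

Let $Q$ be the sum of the blocks. Its row sum at $o$ is $-F$, and its row sum at $i\ne o$ is
$$f_i+\beta_i-\sum_{j\in T':\,p(j)=i}f_j=\sigma_i+\beta_i=\psi(y_i).$$
Set $M_{ij}=Q_{ij}/(y_iy_j)$ on $T'$. This congruence preserves monotonicity and symmetry, and (5.5) holds on $T'\setminus\{o\}$.

We have $|y_i|,|y_{p(i)}|\ge\beta_i$ and $f_i+\beta_i\le N_i$. So each block contributes at most $N_i^{\nu-1}/\beta_i^\nu=\theta^{-\nu}$ to an entry of $M$.

*Step 3: the tail for $\nu=2$.* Use the rows (5.2), and add $1/(2K)$ to $M_{oo}$. Starting from $x_0^*=1+Y$, let $x_j^*$ be the positive root of $x_j(1+x_j-x^*_{j-1})=1/2$. The new diagonal term adds $\Pi=Y^2/(2K)\le N/50$ to $y_o(My)_o$.

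If the rows of $H$ are multiplied by $K$, the whole matrix becomes monotone, because
$$\tfrac12a_0^2+\sum_{j=1}^ma_j(a_j-a_{j-1})=\tfrac12a_m^2+\tfrac12\sum_{j=1}^m(a_j-a_{j-1})^2\ge0.$$
Since $\phi(a)=\max\{a,Ka\}$, inequality (2.3) follows.

*Step 4: the tail for $\nu=3$.* Add the Laplacian of the path $0,1,\dots,m$. This gives (5.2) and keeps $M$ symmetric positive semidefinite. With $x_0^*=1+Y$ fixed, let $x_1^*,\dots,x_m^*>0$ minimize the coercive function
$$\sum_{j=1}^m\Big(\tfrac12(x_j-x_{j-1})^2+x_j-\tfrac12\log x_j\Big).$$
Stationarity says that $x_j^*s_j^*=1/2$. By (5.1) and (5.4), $x_j^*\ge1$, so $0<s_j^*<1$. Then (5.3) gives $0\le x_0^*-x_1^*\le m$. The Laplacian adds $\Pi=Y(x_0^*-x_1^*)$ to $y_o(My)_o$, and $0\le\Pi\le Y^{3/2}\le N/50$.

*Step 5: the root.* In both cases put $\xi=F+\psi(Y)-\Pi$. Then
$$0<\frac N{20}-\frac{2N}{50}\le\xi\le N.$$
Add $\xi/Y^2\le2500$ to $M_{oo}$. A nonnegative diagonal term preserves the matrix class, and (5.5) now holds at $o$ as well. Every entry is at most $D\theta^{-\nu}+2501\le(D+1)\theta^{-\nu}$ in absolute value. □

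### 5.2. Lower complexity bound

The next two lemmas concern the WLCP of Lemma 8.

**Lemma 9.** *Every feasible pair with $\|xs-e/2\|\le1/4$ has $x_m\ge m^{\nu-1}$.*

*Proof.* Let $I$ be the vertex set of $H$ if $\nu=2$, and the set of all indices if $\nu=3$. Monotonicity gives
$$0\le\sum_{i\in I}(x_i-x_i^*)(s_i-s_i^*)=\sum_{i\in I}\Big(x_is_i+\tfrac12-x_is_i^*-x_i^*s_i\Big).$$
All products $x_is_i$ lie in $[1/4,3/4]$. By the arithmetic-geometric mean inequality, the $i$th term is at most
$$\big(\sqrt{x_is_i}-\sqrt{1/2}\big)^2\le(x_is_i-1/2)^2.$$
The terms with $i\ne o$ thus add up to at most $1/16$. It follows that $x_o^*s_o\le\frac34+\frac12+\frac1{16}<\frac32$. Hence
$$x_o\ge\frac1{4s_o}\ge\frac{x_o^*}6\ge2m^{\nu-1},$$
and (5.4) completes the proof. □

Define the *front* $J(x)$ as the largest $j\in\{1,\dots,m\}$ with $x_j\ge2\Gamma$, or as 0 if there is no such $j$.

**Lemma 10.** *Consecutive points $(x,s)$ and $(x',s')$ of a $\Gamma$-bounded run satisfy $J(x')\le J(x)+8\Gamma^{1/(\nu-1)}$.*

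*Proof.* Write $J'=J(x')$. We may assume that $J'>8\Gamma^{1/(\nu-1)}$.

We first show that $x_j'\ge2\Gamma$ for all $1\le j\le J'$. If $x_j'\ge2\Gamma$ and $x_j'\ge x_{j+1}'$, then $s_j'\le1/2$, and (5.2) gives $x_{j-1}'\ge x_j'$. Both conditions hold at $j=J'$, so the claim follows by downward induction.

Since $x's\le\Gamma e$, the earlier point has $s_j\le1/2$ for $1\le j\le J'$.

For $\nu=2$, put $h=\lceil4\Gamma\rceil\le5\Gamma$. By (5.3), $x_{J'-h}\ge h/2\ge2\Gamma$, so $J(x)\ge J'-h$.

For $\nu=3$, put $h=\lceil3\sqrt\Gamma\rceil\le4\sqrt\Gamma$. The second differences of $x$ at $1,\dots,J'$ are at least $1/2$. Therefore
$$x_{J'-2h}+x_{J'}\ge2x_{J'-h}+h^2/2\ge4\Gamma .$$
One of the two terms on the left is at least $2\Gamma$, so $J(x)\ge J'-2h$. □

**Theorem 2.** *Let $G$ contain a connected subgraph $H$, with $N$, $D$ and $\Sigma$ as above, and a path of $m\ge1$ edges that meets $H$ exactly in one endpoint. Suppose that*
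$$600\,m^{\nu-1}\le\min\{N,(KN)^{1-1/\nu}\}.$$
*Then $G$ supports a matrix $M$ of case $\nu$, with entries bounded by $(D+1)(1000\Sigma)^\nu$, that has the following property. For $q=e-Me$ and $\omega=e/2$, and for every $\Gamma\ge1$, each $\Gamma$-bounded run that reaches $\|xs-\omega\|\le1/4$ has at least*
$$\frac{m}{8\,\Gamma^{1/(\nu-1)}}$$
*steps.*

*Proof.* Take the matrix of Lemma 8, with zero rows and columns at the remaining vertices of $G$. If $m^{\nu-1}<2\Gamma$, the bound is less than 1, and at least one step is needed.

Otherwise, Lemma 9 shows that the last point has front $m$. The first point has front 0, and Lemma 10 gives the bound. □

### 5.3. Sharpness of the threshold

Suppose that $N\ge n/2$ and that a tail with at least $n/3$ vertices is available. For large $n$, the largest admissible $m$ in Theorem 2 gives the lower bounds
$$\Omega\Big(\frac{\min\{n,\sqrt{(1+\kappa)n}\}}{\Gamma}\Big)\quad(\nu=2),\qquad\Omega\Big(\frac{n^{1/3}}{\sqrt\Gamma}\Big)\quad(\nu=3), \tag{5.6}$$
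with absolute implied constants.

**Corollary 1.** *Consider WLCPs of case $\nu$ with start $(e,e)$, supported on the nearest-neighbor grid $\{1,\dots,k\}^d$, where $n=k^d$.*

1. *If $d\le\nu$, the bound of Theorem 1 holds for every fixed $L$, $\kappa$ and $\gamma$.*
2. *If $d>\nu$, there are problems with $\omega=e/2$, and entries bounded in terms of $d$ alone, on which $\Gamma$-bounded runs need (5.6) steps to reach accuracy $1/4$.*
3. *If $d=\nu$ and $\kappa,\gamma$ are fixed, the first term in Theorem 1 can be taken to be $\exp(O(L^{1/\nu}))$. Conversely, entries of size $O(\log^\nu n)$ suffice for (5.6). So for $\gamma=1/2$, that term cannot be replaced by $\exp(o(L^{1/\nu}))$.*

*Proof.* Part 1 follows from $V(r)=(2r+1)^d$.

For part 2, let $H$ be the part of the grid whose last coordinate is at most $\lceil k/2\rceil$. The remaining box has a Hamiltonian path that starts at a corner adjacent to $H$, and this supplies the tail. For $r\le\operatorname{diam}H$, each ball of radius $r$ in $H$ contains a box with at least $(r+1)/(2d)$ points on each side. Hence
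$$\Sigma\le(2d)^{d/\nu}\sum_{r=1}^{dk}r^{-d/\nu}.$$
This is bounded for $d>\nu$ and is $O(\log n)$ for $d=\nu$. Theorem 2 gives part 2 and the converse in part 3.

Finally, let $d=\nu$. Then $S(R)\ge\frac12\log(2R+1)$, so $R$, $Z$ and $1/\mu$ can be taken to be $\exp(O(L^{1/\nu}))$. The same then holds for $W=\sum_r(2r+1)^d\exp(-\mu r)=O(\mu^{-d-1})$, and hence for $A$. □

For fixed $\kappa$, short-step path following halves the gap in $O(\sqrt n)$ steps [4, 7]. The order $\sqrt n$ in case $\nu=2$ is therefore exact. The last result shows that the series decides the matter for intermediate growth rates too.

**Corollary 2.** *Let $V\ge1$ be regular in the sense that $V(r)/r$ is nondecreasing and $V(2r)\le C_0V(r)$ for $r\ge1$. Suppose that $\sum_rV(r)^{-1/\nu}<\infty$. Then there are constants $C$ and $L$, and arbitrarily large graphs with growth bound $CV$, that support problems of case $\nu$ with entries bounded by $L$ for which (5.6) holds.*

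*Proof.* Let $P_j$ be the largest power of two not exceeding $V(2^j)/(2^jV(1))$. Then $P_0=1$, and $b_j=P_j/P_{j-1}$ is an integer between 1 and $C_0$.

The vertices of $H$ are the tuples $(a,c_1,\dots,c_k)$ with $1\le a\le2^k$ and $1\le c_j\le b_j$. An edge either changes $a$ by one, or changes a single $c_j$ while $a$ is an odd multiple of $2^{j-1}$. The degrees are at most $C_0+1$.

If $2r<2^j$, a ball of radius $r$ meets at most $2^j$ consecutive values of $a$. At most one of them is divisible by $2^j$, so at most one coordinate beyond $c_1,\dots,c_j$ can change. The ball thus has at most $C_02^jP_j$ vertices. Taking $j$ minimal shows that balls have size $O(V(r))$.

For $j\le k$, any $2^j$ consecutive values of $a$ include an odd multiple of each of $1,2,\dots,2^{j-1}$. Choose such an interval containing the current value of $a$. Walk to one end, sweep the interval while resetting $c_1,\dots,c_j$, and then walk to any of its points. This reaches any of $2^jP_j$ vertices within $2^{j+2}$ steps.

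Consequently, $H$ is connected, its diameter is at most $2^{k+2}$, and $U(r)=\Omega(V(r))$ up to the diameter. So $\Sigma$ is bounded independently of $k$. Attach a path with $N$ new vertices, which enlarges the growth bound by at most $2r+1=O(V(r))$, and apply Theorem 2. □

For example, let $\nu=2$ and let $V(r)$ have order $r^2\log^ar$ with $a\ge0$. Theorem 1 applies when $a\le2$, while $\Omega(\sqrt n)$ steps can be necessary for every $a>2$.

## 6. Conclusions

For sufficient WLCPs started at $(e,e)$, with bounded entries, bounded handicap and weights in $[\gamma,1]$, the factor $\sqrt n$ can be removed when $\sum_rV(r)^{-1/2}$ diverges. The corrector of [6], combined with a predictor aimed along the weighted path, achieves this. For regular growth with a convergent series, and already on three-dimensional grids, no choice of kernel, targets or step lengths removes the factor while the run stays $\Gamma$-bounded for a fixed $\Gamma$. Symmetry changes the deciding series to $\sum_rV(r)^{-1/3}$.

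The constants have not been optimized, and they are far too large to predict the iteration counts reported in [6]. The upper bound does not cover zero weights, and the lower bound does not cover infeasible methods. For symmetric matrices beyond the threshold, the worst-case exponent lies between $1/3$ and $1/2$, and we have not determined it.
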